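# The cost of continuity in the quantization of a conditional distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantization of the conditional distribution of a bounded response $Y\in\mathbb R^p$ given a covariate $x\in[-1,1]^d$, when the $M\ge2$ quantization points must move continuously with $x$. The cost of this requirement is measured by the largest excess distortion over $x$. For conditional distributions that are continuous in total variation, we prove that the worst-case cost is of order $M^{-2/p}\min(1,d/M)^{1/p}$, with constants depending only on $p$ and on the bound on $Y$. For each $M$ and $d$, the lower bound holds for a $C^\infty$ joint density, even if the points are unlabelled and may merge. The upper bound is attained by points that are polynomials in $x$. Under a fixed, sufficiently large bound on the conditional densities, the number of additional points needed in the worst case to cancel the cost is of order $\min(d,M)^{1/p}M^{1-1/p}$.

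*Index Terms:* Conditional distribution, vector quantization, $k$-means, lower bounds, continuous selection.

## 1 Introduction

When a response $Y$ is heterogeneous given a predictor $X$, a list of $M$ values can describe it better than a single one. Loubes and Pelletier (2016) obtain such a list by quantizing the conditional distribution of $Y$, with $k$-means applied to the responses of the nearest neighbors of $x$. For a bounded response and a Lipschitz joint density, they bound the expected excess distortion at a fixed $x$ by $O((\log n/n)^{1/(d+2)})$. Their quantization points may jump as $x$ varies, and they leave open the problem of requiring smooth dependence on $x$.

This requirement is built into several other methods. In multiple hypothesis prediction, each quantization point is the output of a neural network, hence a continuous function of the covariate (Rupprecht et al., 2017; Letzelter et al., 2024; Delattre et al., 2025). One known obstacle is that an unordered set cannot always be listed continuously (Zhang, 2021; Hayes et al., 2023). It disappears if labels are ignored. A second obstacle is that the optimal set itself may jump. For the planar $k$-center problem with one time parameter, van der Hoog et al. (2018) show that continuity costs a factor $\sqrt2$ in the radius when $k=2$, and a factor tending to $2$ as $k$ grows. We know of no published result giving the order of the loss for quadratic distortion.

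In this paper, we determine this order in $M$ and $d$ simultaneously, for bounded responses of any fixed dimension $p$. Our contributions are the following.

- For each $d\ge 1$ and $M\ge2$, we construct a smooth joint density for which every continuous $M$-point quantizer loses at least a constant times $M^{-2/p}\min(1,d/M)^{1/p}$ at some $x$. No amount of data removes this loss.
- We prove a matching upper bound for every family of conditional distributions that is continuous in total variation. For bounded conditional densities, we also find the order of the number of additional points that compensate for continuity in the worst case.
- Under the assumptions of Loubes and Pelletier, with $f_X$ positive on the cube, we show that a smooth estimate attains these upper bounds, up to an error that vanishes at their rate uniformly in $x$.

The factor $d^{1/p}$ has a geometric meaning. To pass from one optimal quantizer to another, it may be necessary to sweep an interface across the response space, and $d$ covariates can force $d$ such sweeps at once. The same factor governs the minimax area of $d$-parameter sweepouts of a ball of $\mathbb R^p$ by hypersurfaces (Gromov, 2003; Guth, 2009). That theorem guided our constructions, although the proofs do not use it.

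Section 2 contains the definitions and section 3 the results. The examples behind the lower bound are described in section 4, and section 5 discusses limitations. Proofs are in section 6, with two topological lemmas in Appendix A.

## 2 Continuous quantization of conditional distributions

### 2.1 Conditional distortion

Let $\mathcal X=[-1,1]^d$, and let $\mathcal B(R)$ be the closed ball of radius $R$ in $\mathbb R^p$. A *conditional family* is a map $x\mapsto P_x$ from $\mathcal X$ to the probability measures on $\mathcal B(R)$ that is continuous in total variation. For instance, if $(X,Y)$ has a Lipschitz density, $\|Y\|\le R$, and the density $f_X$ of $X$ is positive on $\mathcal X$, then the laws of $Y$ given $X=x$ form a conditional family with bounded densities.

For a nonempty finite set $S\subset\mathbb R^p$, put
$$\mathcal E(S;x)=\int \operatorname{dist}(y,S)^2\,P_x(\mathrm dy),\qquad \mathcal E_M^\star(x)=\min_{|S|\le M}\mathcal E(S;x).$$

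### 2.2 Continuous quantizers

A *continuous $N$-point quantizer* is a map $\mathbf c$ from $\mathcal X$ to the nonempty subsets of $\mathbb R^p$ with at most $N$ elements, continuous for the Hausdorff distance. Its points carry no labels, and they may merge and split. It is *polynomial* if $\mathbf c(x)=\{c_1(x),\dots,c_N(x)\}$ for polynomial maps $c_j:\mathcal X\to\mathcal B(R)$. We prove lower bounds for the first class and upper bounds for the second, so both apply to every intermediate notion of smoothness.

The performance of $\mathbf c$ is measured by
$$\mathcal L_M(\mathbf c)=\max_{x\in\mathcal X}\big[\mathcal E(\mathbf c(x);x)-\mathcal E_M^\star(x)\big].$$

### 2.3 An empirical quantizer

Given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, let $\mathcal E_n(S;x)$ be the average of $\operatorname{dist}(Y_i,S)^2$ over the $k$ nearest neighbors $X_i$ of $x$, with ties broken by index. Fix a sequence of polynomial $N$-point quantizers that is uniformly dense among them. We define $\hat{\mathbf c}_n$ as the first term of this sequence that minimizes
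$$\sup_{x\in\mathcal X}\Big[\mathcal E_n(\mathbf c(x);x)-\min_{|S|\le M}\mathcal E_n(S;x)\Big]\tag{1}$$
to within $1/n$.

## 3 Analysis of the excess distortion

The results involve the two quantities
$$K_M=\min(d,M)^{1/p}M^{1-1/p},\qquad \Delta_M=K_M\,M^{-1-2/p}=M^{-2/p}\min(1,d/M)^{1/p}.$$
We begin with the lower bound.

**Theorem 1.** *For each $p\ge1$ there are constants $\kappa,\beta_0>0$ with the following property. For all $d\ge1$, $M\ge2$ and $R>0$, there is a pair $(X,Y)$ with a compactly supported $C^\infty$ density, with $\|Y\|\le R$, $f_X>0$ on $\mathcal X$, and conditional densities at most $\beta_0R^{-p}$, such that*
$$\mathcal L_M(\mathbf c)\ge\kappa R^2\Delta_M$$
*for every continuous $N$-point quantizer $\mathbf c$ with $N\le M+\kappa K_M$.*

Neither the size of the loss nor the allowance of additional points can be increased by more than a constant factor.

**Theorem 2.** *Let $d,M\ge1$, and let $(P_x)$ be any conditional family.*

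*(i) There is a polynomial $M$-point quantizer with $\mathcal L_M(\mathbf c)\le C R^2\Delta_M$, where $C$ depends only on $p$.*

*(ii) If every $P_x$ has a density at most $\beta R^{-p}$, there is a polynomial $N$-point quantizer with $N\le M+C'K_M$ and $\mathcal L_M(\mathbf c)\le0$, where $C'$ depends only on $p$ and $\beta$.*

Taking the supremum over conditional families and the infimum over continuous $M$-point quantizers, we obtain for all $d\ge1$ and $M\ge2$
$$\sup_{(P_x)}\ \inf_{\mathbf c}\ \mathcal L_M(\mathbf c)\ \asymp\ R^2M^{-2/p}\min(1,d/M)^{1/p},$$
with constants depending only on $p$. When $d\le M$, the order is $R^2d^{1/p}M^{-3/p}$, which is $R^2d/M^3$ for a scalar response. When $d\ge M$, a fixed grid that ignores the covariate is already optimal in the worst case, up to a constant.

Next we turn to estimation.

**Theorem 3.** *Suppose that $(X,Y)$ has a Lipschitz density, that $\|Y\|\le R$, and that $f_X>0$ on $\mathcal X$. Fix $N\ge M$ and take $k\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$. Then*
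$$\mathbb E\,\mathcal L_M(\hat{\mathbf c}_n)\le\inf_{\mathbf c}\mathcal L_M(\mathbf c)+O\Big(\Big(\frac{\log n}{n}\Big)^{\frac1{d+2}}\Big),$$
*where the infimum is over polynomial $N$-point quantizers, and the implied constant may depend on $N$ and on the law of $(X,Y)$.*

Thus $M+C'K_M$ smooth curves recover the guarantee of Loubes and Pelletier (2016, Theorem 2) uniformly on $\mathcal X$. With $M+\kappa K_M$ curves, uniform consistency fails for the distribution of Theorem 1, whatever the estimate.

For that distribution, even pointwise consistency fails for $M$-point estimates in $\mathcal B(R)$ that share a modulus of continuity. Indeed, their excess distortion lies in $[0,4R^2]$ and is at least $\kappa R^2\Delta_M/2$ on a ball in $\mathcal X$ of fixed radius. Its integral is therefore bounded below. By Fatou's lemma, its expectation fails to tend to zero on a set of $x$ of positive measure.

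## 4 Examples

We now describe the distribution of Theorem 1. It is assembled from separate blocks, as in the lower bound of Bartlett et al. (1998). Here a block is modelled on a ferroelectric crystal: it has two optimal states, and every path between them is costly.

Let $a_1,\dots,a_p$ be a basis of $\mathbb R^p$ such that
$$\Big\|\sum_i z_ia_i\Big\|^2=\sum_i z_i^2+\Big(\sum_i z_i\Big)^2.\tag{2}$$
*Sites* will be chosen in the lattice $\Lambda=\sum_i2\mathbb Za_i$. A *bond* $b$ joins two sites $b^-$ and $b^+=b^-+2a_b$, where $a_b\in\{a_1,\dots,a_p\}$. By (2), its midpoint $y_b$ is at distance $\sqrt2$ from $b^\pm$, and at least $\sqrt6$ from every other point of $\Lambda$. We place a heavy cluster at each site and a light cluster near each midpoint.

### 4.1 Example 1: a single bond

An *elementary block* consists of one bond and its two ends, both called *outer* sites. For such a block we set $B=\ell=1$. With two quantization points, the light cluster should join one of the heavy ones. A continuous quantizer can transfer it only by splitting it on the way.

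### 4.2 Example 2: a crystal with two phases

Let $p\ge2$. A *cubic block* of side $\ell$ has *inner* sites $2\sum_i z_ia_i$, for $z\in\{1,\dots,\ell\}^p$. It contains the $B=p\ell^{p-1}(\ell+1)$ bonds that have an inner end. The remaining ends of these bonds are its *outer* sites, each of which lies on one bond. The block has at most $(2p+1)\ell^p$ sites.

Since the angles between the $a_i$ are acute, it is best either to send every light cluster to $b^+$ or to send every one to $b^-$. Lemma 1 shows that a state halfway between the two costs at least a constant times $\ell^{p-1}$ more.

### 4.3 One block for each covariate

If $p\ge2$ and $M\ge(2p+1)d$, take $d'=d$ disjoint translates of the cubic block of side $\ell=\lfloor(M/((2p+1)d))^{1/p}\rfloor$. Otherwise take $d'=\min(d,\lfloor M/2\rfloor)$ disjoint elementary blocks. Add isolated sites until there are exactly $M$ sites. In both cases the sites can be placed in a ball of radius $C M^{1/p}$, and
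$$d'\ell^{p-1}\ge K_M/C,\tag{3}$$
where $C$ depends only on $p$.

Let $\eta=1/20$. Let $\zeta$ be a centered random vector with a $C^\infty$ density supported in $\mathcal B(\varepsilon)$, where $\varepsilon\le\eta/2$. The measure $\mu_x$ is the sum of the following clusters:

- for each site $v$, $W$ times the law of $v+\zeta$;
- for each bond $b$ of the $j$-th block, the law of $Y_b=y_b+\theta_ja_b+\zeta$, where $\theta_j=\eta x_j$.

The constants $W$ and $\varepsilon$ depend only on $p$ and are chosen in section 6.2.

The total mass of $\mu_x$ does not depend on $x$, and lies between $WM$ and $(W+p)M$. Let $P_x$ be $\mu_x$ normalized and dilated by the factor $R/(CM^{1/p})$, with $C$ so large that $P_x$ is supported in $\mathcal B(R)$ for all $x\in[-2,2]^d$. Its density is at most $\beta_0R^{-p}$, with $\beta_0$ depending only on $p$. Finally, let $f_X$ be a $C^\infty$ density supported in $[-2,2]^d$ and positive on $\mathcal X$. The resulting pair $(X,Y)$ has the regularity stated in Theorem 1.

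## 5 Discussion

The loss is caused by ties between optimal quantizers. If the optimal set is unique at every $x$, then it varies continuously, by compactness. The loss also depends on the use of a uniform criterion. If the maximum over $x$ is replaced by an average and no modulus of continuity is imposed, the infimum of the excess distortion is zero, since a measurable optimal quantizer can be approximated in measure by continuous ones.

The density in Theorem 1 depends on $M$ and $d$. Its conditional densities are uniformly bounded, but their Lipschitz constants grow with $M$. We do not determine the decay of the loss for one fixed smooth density, nor the dependence of the constants on $p$. We also make no claim about the cost of computing $\hat{\mathbf c}_n$.

## 6 Proofs

Section 6.1 bounds the energy of a block, and Theorem 1 follows in section 6.2. Section 6.3 establishes a rounding result, from which Theorem 2 is deduced in section 6.4. Theorem 3 is proved in section 6.5. The letters $C,C_0,C_1,\dots$ denote constants depending only on $p$, and $C$ may change from line to line.

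### 6.1 Energy of a block

Consider one block. A vector $\sigma\in[-1,1]^B$ sends the fraction $(1\pm\sigma_b)/2$ of the bond $b$ to $b^\pm$. Write $\bar\sigma$ for the mean of its entries, and define
$$H(\sigma)=\min_{(c_v)}\Big\{\sum_vW\|c_v-v\|^2+\sum_b\sum_\pm\frac{1\pm\sigma_b}{2}\|c_{b^\pm}-y_b\|^2\Big\}.\tag{4}$$
The next lemma is a bound of Peierls type.

**Lemma 1.** *Let $W\ge60p$. The minimizer in (4) satisfies $\|c_v-v\|\le\eta$ for all $v$. The values $H(\mathbf 1)$ and $H(-\mathbf 1)$ are equal, to $H^\star$ say, and there is $\gamma=\gamma(p,W)\in(0,\frac12]$ such that*
$$H(\sigma)-H^\star\ge\gamma\sum_b(1-|\sigma_b|)+\gamma\,\ell^{p-1}(1-|\bar\sigma|).$$

*Proof.* Fix a site $v$. Let $\alpha_i^\pm\in[0,1]$ be the fraction that it receives from the bond with midpoint $v\pm a_i$, or zero if that bond is absent. Put
$$z_i=\alpha_i^+-\alpha_i^-,\qquad w_v=\sum_i(\alpha_i^++\alpha_i^-),\qquad s_v=\sum_iz_ia_i,\qquad r_v=\Big|\sum_iz_i\Big|.$$
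The minimizer is $c_v=v+s_v/(W+w_v)$, which is within $\sqrt2p/W\le\eta$ of $v$. Since $\sum_vw_v=B$,
$$H(\sigma)=2B-\frac{2B}{W+1}-\sum_vG_v,\qquad G_v=\frac{\|s_v\|^2}{W+w_v}-\frac{2w_v}{W+1}.$$

By (2) and $z_i^2\le\alpha_i^++\alpha_i^-$, we have $\|s_v\|^2\le w_v+r_v^2$. The function $w\mapsto(w+r^2)/(W+w)-2w/(W+1)$ decreases on $[0,\infty)$, and $w_v\ge r_v$. Hence
$$G_v\le g(r_v),\qquad g(r)=\frac{W-1}{W+1}\cdot\frac{r(r-1)}{W+r}.$$
The function $g$ is convex and vanishes at $0$ and $1$. When $\sigma=\pm\mathbf 1$, equality holds at every site, with $r_v=p$ at inner sites and $r_v\in\{0,1\}$ at outer sites. Thus $H(\mathbf1)=H(-\mathbf1)$.

For an elementary block, the result follows from
$$H(\sigma)-H^\star\ge-g\Big(\frac{1+\sigma}2\Big)-g\Big(\frac{1-\sigma}2\Big)\ge\frac{W-1}{2(W+1)^2}(1-|\sigma|).$$

For a cubic block, $g(p)>0$ because $p\ge2$. At outer sites, $r_v\le1$ and so $g(r_v)\le0$. At inner sites, $g(r_v)\le g(p)r_v/p$ by convexity, and $r_v=\frac12|\sum_{b\ni v}\sigma_b|$. Let $\omega_v\in\{-1,1\}$ be a sign of this last sum. Then
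$$H(\sigma)-H^\star\ge\frac{g(p)}{2p}\,\Sigma,\qquad \Sigma=\sum_{v\text{ inner}}\ \sum_{b\ni v}|\omega_v-\sigma_b|.$$
Every bond has an inner end, so $\Sigma\ge\sum_b(1-|\sigma_b|)$.

Let $\omega$ be a majority value of the $\omega_v$, and let $V$ be the set of inner sites with $\omega_v\ne\omega$. Join each site of $V$ to each inner site outside $V$ by the path that corrects the coordinates in order. There are at least $|V|\ell^p/2$ such paths, and a bond lies on at most $\ell^{p+1}/2$ of them. So at least $|V|/\ell$ bonds join inner sites of opposite signs. Each of these contributes $2$ to $\Sigma$, whence $|V|\le\ell\Sigma/2$. Consequently
$$B(1-|\bar\sigma|)\le\sum_b|\omega-\sigma_b|\le\Sigma+4p|V|\le(1+2p\ell)\Sigma.$$
This gives $\Sigma\ge\frac12\ell^{p-1}(1-|\bar\sigma|)$. Combining the two bounds on $\Sigma$ proves the lemma. $\square$

### 6.2 Proof of Theorem 1

We work before normalization and dilation. For $x\in\mathcal X$, put $D(S;x)=\int\operatorname{dist}(y,S)^2\mu_x(\mathrm dy)$, and let $D^\star(x)$ be its minimum over $|S|\le M$.

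At most $C_1$ clusters come within distance $2$ of any given point, where $C_1$ does not depend on $W$ or $\varepsilon$. Choose $W=\max(60p,48C_1/\eta^2)$, then $\gamma$ from Lemma 1, and then $\varepsilon=\min(\eta/2,\gamma/3,W^{-1/2})$.

Let $q_S(y)$ be the point of $S$ nearest to $y$, which is unique for almost every $y$. With $\chi(t)=\max(-1,\min(1,t))$, define
$$\sigma_b(S,x)=\mathbb E\,\chi\big(\langle q_S(Y_b)-y_b,a_b\rangle\big).$$
If $S_i\to S$ in Hausdorff distance, then $q_{S_i}\to q_S$ almost everywhere. Moreover, the law of $Y_b$ is continuous in $x$ in total variation. So $\sigma_b$ is continuous in $(S,x)$. Let $\bar\sigma_j$ be its mean over the $j$-th block, and set
$$\Phi(S,x)=\sum_{j=1}^{d'}\Big[\gamma\ell^{p-1}(1-|\bar\sigma_j|)-4B\theta_j\bar\sigma_j+2B|\theta_j|\Big].$$

*Step 1: regular sets.* Call $S$ regular if it consists of one point $c_v$ within $\eta$ of each site $v$. For such a set and a bond $b$ of the $j$-th block, expanding the square gives
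$$\Big|\,\|y_b+\theta_ja_b-c_{b^\pm}\|^2-\|y_b-c_{b^\pm}\|^2-2\theta_j^2\pm4\theta_j\Big|\le|\theta_j|.\tag{5}$$
Put $D_0(x)=\mu_x(\mathbb R^p)\,\mathbb E\|\zeta\|^2+2B\sum_j\theta_j^2+d'H^\star$. In the $j$-th block, send every light cluster to the end designated by the sign of $\theta_j$, and use the corresponding minimizer in (4). Take $c_v=v$ at isolated sites. By (5),
$$D^\star(x)\le D_0(x)-3B\sum_j|\theta_j|.\tag{6}$$

Now let $S$ be any regular set. The heavy cluster at $v$ is served by $c_v$. The point $Y_b$ is within $1.6$ of both $c_{b^+}$ and $c_{b^-}$, and farther than $2.2$ from the other points of $S$. So the events $A_\pm=\{q_S(Y_b)=c_{b^\pm}\}$ are complementary, and they have probabilities $(1\pm\sigma_b)/2$. Therefore
$$\mathbb E\operatorname{dist}(Y_b,S)^2=\mathbb E\|\zeta\|^2+\sum_\pm\frac{1\pm\sigma_b}2\|y_b+\theta_ja_b-c_{b^\pm}\|^2+2\big\langle\mathbb E[\zeta\mathbf 1_{A_+}],\,c_{b^-}-c_{b^+}\big\rangle.$$
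As $\zeta$ is centered, $\|\mathbb E[\zeta\mathbf1_{A_+}]\|\le\varepsilon\min_\pm\mathbb P(A_\pm)$. Also $\|c_{b^+}-c_{b^-}\|<3$. The last term is thus at least $-3\varepsilon(1-|\sigma_b|)$, and it is absorbed by the first term in Lemma 1. Summing over the clusters and using (5), (6) and Lemma 1, we get
$$D(S;x)-D^\star(x)\ge\Phi(S,x)\qquad\text{for regular }S.\tag{7}$$

*Step 2: arbitrary sets.* Let $|S|\le M+L$, with $L\ge0$. Call a site vacant if no point of $S$ is within $\eta$ of it, and let $n_0$ be the number of vacant sites. Form a regular set $S'$ from the vacant sites themselves and one point of $S$ within $\eta$ of each other site. The symmetric difference $S\triangle S'$ has at most $L+2n_0$ points.

Call a cluster disturbed if it comes within distance $2$ of $S\triangle S'$. There are at most $C_1(L+2n_0)$ such clusters. Every point in the support of $\mu_x$ is at distance less than $2$ from $S'$, so $q_S=q_{S'}$ on the undisturbed clusters.

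A disturbed cluster contributes at most $4$ to $D(S';x)$, since $W\varepsilon^2\le1$. Changing one $\sigma_b$ changes $\Phi$ by at most $2(\gamma+4\eta)\le2$. Finally, the heavy cluster of a vacant site is disturbed, and it contributes at least $W\eta^2/4$ to $D(S;x)$. Applying (7) to $S'$, we obtain
$$D(S;x)-D^\star(x)\ge\Phi(S,x)-6C_1(L+2n_0)+\frac{W\eta^2}4n_0\ge\Phi(S,x)-6C_1L.\tag{8}$$

*Step 3: a fixed point.* Let $\mathbf c$ be a continuous quantizer with at most $M+L$ points. Set $x_j=0$ for $j>d'$. By Brouwer's theorem, the map $x\mapsto(-\bar\sigma_j(\mathbf c(x),x))_{j\le d'}$ has a fixed point $x$ in $[-1,1]^{d'}$. At this point $\theta_j\bar\sigma_j\le0$ and $|\bar\sigma_j|=|x_j|$, so
$$\Phi(\mathbf c(x),x)\ge\sum_{j=1}^{d'}\big[\gamma\ell^{p-1}(1-|x_j|)+2\eta B|x_j|\big]\ge\min(\gamma,2\eta)\,d'\ell^{p-1}.$$
Take $L=\kappa K_M$ with $\kappa$ small. Then (3) and (8) give $D(\mathbf c(x);x)-D^\star(x)\ge K_M/C$. Normalization and dilation multiply distortions by at least $R^2M^{-1-2/p}/C$. Decreasing $\kappa$ if necessary completes the proof. $\square$

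### 6.3 Rounding of random quantizers

By translation and scaling, assume that the ball supporting the $P_x$ has radius $1/3$ and lies in $Q_0=[0,1)^p$. For real $m\ge1$, define
$$\bar{\mathcal E}_m(x)=\inf\Big\{\sum_At_A\,\mathcal E(A;x):\ \sum_At_A|A|\le m\Big\},$$
where $t$ ranges over finitely supported probability vectors indexed by the nonempty finite subsets of $Q_0$. This function is continuous in $x$, and it is convex and nonincreasing in $m$. We have $\bar{\mathcal E}_M\le\mathcal E^\star_M$, and a regular grid gives $\bar{\mathcal E}_m\le Cm^{-2/p}$. Convexity, applied between $m/2$, $m$ and $m'$, yields
$$\bar{\mathcal E}_m-\bar{\mathcal E}_{m'}\le C(m'-m)\,m^{-1-2/p},\qquad 2\le m\le m'.\tag{9}$$

A map $x\mapsto S(x)$ into the subsets of a fixed finite set is *lower semicontinuous* (l.s.c.) if $S(x')\supset S(x)$ for all $x'$ close enough to $x$.

**Proposition 1.** *For every integer $m>d$, there is an l.s.c. map $S$ from $\mathcal X$ to the nonempty subsets of a finite subset of $\mathbb R^p$ such that, for all $x$,*
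$$|S(x)|\le m+C_2K_m,\qquad\mathcal E(S(x);x)<\bar{\mathcal E}_m(x)+C_2\Delta_m.$$

Put $\lambda=m^{-1-2/p}$, so that $\Delta_m=\lambda K_m$. By compactness and a partition of unity, there are a finite collection $\mathcal A$ and continuous probability weights $(t_A(x))_{A\in\mathcal A}$ such that
$$\sum_At_A(x)|A|\le m,\qquad\sum_At_A(x)\,\mathcal E(A;x)<\bar{\mathcal E}_m(x)+\lambda.\tag{10}$$
We replace this mixture by a patchwork, which uses different sets in different regions.

#### The case $p\ge2$

We use adaptive dyadic partitions in the manner of Birman and Solomyak (1967). For a half-open dyadic cube $Q\subset Q_0$, let $h_Q$ be its side, $\hat Q$ its parent, and $\rho Q$ the closed concentric cube of side $\rho h_Q$. Set
$$e_x(Q)=h_Q^2\,P_x(4pQ)/\lambda .$$
This is continuous in $x$, and $e_x(Q)\le e_x(\hat Q)/4$.

For $\tau\ge1$, call $Q$ a *$\tau$-tile* at $x$ if $e_x(Q)<2\tau$ and $e_x(\hat Q)>\tau$. The second condition is omitted for $Q_0$. A *weak* $\tau$-tile is defined with non-strict inequalities. The $\tau$-tiles cover $Q_0$, since they include the maximal cubes with $e_x(Q)\le\tau$. All weak tiles belong to the finite collection $\mathcal Q$ of dyadic cubes of side at least $\sqrt\lambda/2$.

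**Lemma 2.** *Let $Q$ be dyadic and $\xi=e_x(Q)/\tau$. Summing over the weak $\tau$-tiles $T$ that meet $2Q$,*
$$\sum_T1\le C\big(1+\xi^{\frac p{p+2}}\big),\qquad\sum_T\min(1,h_T/h_Q)\le C\big(1+\xi^{\frac{p-1}{p+2}}\big).$$

*Proof.* No three weak $\tau$-tiles are nested, since $e_x$ drops by a factor of at least $4$ in each generation. Each $T$ with $h_T\ge h_Q/2$ contains one of the at most $6^p$ dyadic cubes of side $h_Q/2$ that meet $2Q$. So there are at most $2\cdot6^p$ such $T$.

Any other $T$ has a parent $T'$ of side $2^{-i}h_Q$, with $i\ge1$, which meets $2Q$ and satisfies $e_x(T')\ge\tau$. For fixed $i$, the cubes $4pT'$ lie in $4pQ$ and have bounded overlap, so $\sum_{T'} e_x(T')\le C4^{-i}e_x(Q)$. Hence there are at most $C\min(2^{ip},4^{-i}\xi)$ such parents. Sum over $i$ with weights $1$ and $2^{-i}$, splitting at $2^i=\xi^{1/(p+2)}$. All the sums are geometric because $p\ge2$. $\square$

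*Step 1: choice of the walls.* A cube $T$ meets $\partial(\rho Q)$ for a set of $\rho\in[1,2]$ of measure at most $\min(1,2h_T/h_Q)$. By Lemma 2, for each $Q\in\mathcal Q$ and each $x$, there is $\rho\in[1,2]$ such that
$$\#\{\text{weak $1$-tiles at $x$ meeting }\partial(\rho Q)\}<C_3\big(1+e_x(Q)^{\frac{p-1}{p+2}}\big).\tag{11}$$
For fixed $\rho$ and $Q$, this is an open condition on $x$. So one finite set $\mathcal R\subset[1,2]$ contains a suitable $\rho$ for every $Q$ and $x$.

Apply Lemma 3 of the appendix, without linear constraints. Take for $\Pi_x$ the product over $Q\in\mathcal Q$ of the simplices of probability vectors on the $\rho\in\mathcal R$ that satisfy (11), and for $\Pi_x'$ its $(d+2)$-skeleton. The supports of the resulting selection are nonempty l.s.c. sets $\mathcal R_Q(x)$ of radii satisfying (11), with
$$\sum_{Q\in\mathcal Q}(|\mathcal R_Q(x)|-1)\le d+2.\tag{12}$$

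*Step 2: rounding from coarse to fine scales.* A *field* is a map $t=(t_A)_{A\in\mathcal A}$ from $Q_0$ to probability vectors on $\mathcal A$ that is measurable for the finite algebra generated by the boxes $\rho Q$, with $\rho\in\mathcal R$ and $Q\in\mathcal Q$. Fields lie in a finite-dimensional space. Let $U(t)$ be the *undecided* set, where $t(y)$ is not a point mass. Call $t$ *feasible* at $x$ if
$$\sum_A\sum_{a\in A}t_A(a)<m+1,\qquad\int\sum_At_A(y)\operatorname{dist}(y,A)^2P_x(\mathrm dy)<\bar{\mathcal E}_m(x)+\lambda.\tag{13}$$
These are two linear inequalities whose coefficients are continuous in $x$.

Let $J$ be the least integer with $2^J\ge(m/d)^{(p+2)/p}$. For $j=J+1,\dots,0$, we construct feasible fields $t^j_x$, continuous in $x$, and l.s.c. collections of boxes $\mathcal W_j(x)$. The *cells* of $\mathcal W_j(x)$ are the classes of points of $Q_0$ that belong to the same boxes, and $t^j_x$ will be constant on them. Start with $\mathcal W_{J+1}(x)=\emptyset$ and the constant field given by (10).

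Given stage $j+1$, let $\mathcal Q_j(x)$ be the set of $2^j$-tiles at $x$ that meet $U(t_x^{j+1})$, and put
$$\mathcal W_j(x)=\mathcal W_{j+1}(x)\cup\{\rho Q:\ Q\in\mathcal Q_j(x),\ \rho\in\mathcal R_Q(x)\}.$$
Both collections are l.s.c. Let $\Pi_x$ be the set of fields that are constant on the cells of $\mathcal W_j(x)$ and whose coordinates vanish wherever those of $t_x^{j+1}$ do. This is a product of simplices, one for each cell, and it contains the feasible field $t^{j+1}_x$. Let $\Pi'_x$ consist of those $t\in\Pi_x$ for which
$$U(t)\text{ is covered by at most }d+2\text{ cubes }2Q\text{ with }Q\in\mathcal Q,\ e_x(Q)<2^{j+1}.\tag{14}$$

We check the hypotheses of Lemma 3.

- The set $\Pi'_x$ is a union of faces, since $U(t')\subset U(t)$ for every $t'$ in the smallest face containing $t$.
- It contains every face of dimension at most $d+2$. On such a face, at most $d+2$ cells are undecided. Each of them lies in $U(t^{j+1}_x)$, so it meets some $Q\in\mathcal Q_j(x)$. Being a cell, it is then contained in $\rho Q\subset2Q$ for any $\rho\in\mathcal R_Q(x)$.
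- For $x'$ near $x$, the cells can only become finer and the allowed supports larger, and the strict inequalities in (14) persist. So $\Pi'_{x'}\supset\Pi'_x$.

Lemma 3 now gives a continuous choice of feasible fields $t^j_x\in\Pi'_x$.

Lemma 2 shows that $|\mathcal Q_j(x)|\le Cd$ for all $j$. For $j<J$, this follows from (14) at stage $j+1$. For $j=J$, it follows from $e_x(Q_0)/2^J\le d^{(p+2)/p}$.

*Step 3: guards along the walls.* As in the Voronoi separators of Bhattiprolu and Har-Peled (2016), used for $k$-means by Cohen-Addad et al. (2016), we add points that shield the cells from one another. Write $t=t_x^0$. Let $\mathcal G(x)$ be the set of $1$-tiles at $x$ that meet $U(t)$ or the boundary of a box of $\mathcal W_0(x)$. By (12), at most $Cd$ boxes are added at each stage. So (11), (14) and Lemma 2 give
$$|\mathcal G(x)|\le Cd+Cd\sum_{j=0}^J2^{j\frac{p-1}{p+2}}\le Cd\,(m/d)^{1-1/p}=CK_m.$$

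The *guards* of a cube $T$ with center $z$ are the $2p$ points obtained by moving $z$ by $\pm ph_T$ along a coordinate axis. Let $y\in\mathbb R^p$, $s\in T$ and $r=\|y-z\|_\infty$. The squared distance from $y$ to the nearest guard is $\|y-z\|^2-2ph_Tr+p^2h_T^2$, whereas $\|y-s\|^2\ge\|y-z\|^2-ph_Tr$. Hence
$$\operatorname{dist}(y,\text{guards of }T)^2\le\|y-s\|^2+p^2h_T^2\,\mathbf 1\{y\in4pT\}.\tag{15}$$

Let $S(x)$ consist of the guards of all $T\in\mathcal G(x)$, together with the points $a\in A$, for $A\in\mathcal A$, such that $t_A(a)>(m+1)/(m+2)$. This map is l.s.c., and (13) gives $|S(x)|\le m+2+2p|\mathcal G(x)|$. We claim that, for all $y\in Q_0$,
$$\operatorname{dist}(y,S(x))^2\le\sum_At_A(y)\operatorname{dist}(y,A)^2+p^2\sum_{T\in\mathcal G(x)}h_T^2\,\mathbf 1\{y\in4pT\}.\tag{16}$$

If $y\in U(t)$, then $y$ lies in a tile of $\mathcal G(x)$, and we apply (15) with $s=y$. Otherwise $t_A(y)=1$ for some $A$. Let $a$ be a point of $A$ nearest to $y$. If $a$ and $y$ lie in the same cell, then $t_A(a)=1$ and $a\in S(x)$. If they do not, the segment $[y,a]$ meets the boundary of a box of $\mathcal W_0(x)$ at some point $s\in Q_0$. This point lies in a tile of $\mathcal G(x)$, and $\|y-s\|\le\|y-a\|$, so (15) applies again. This proves (16).

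Finally, $h_T^2P_x(4pT)<2\lambda$ for every $1$-tile $T$. Integrating (16) and using (13) gives $\mathcal E(S(x);x)<\bar{\mathcal E}_m(x)+C\lambda K_m$, as required.

#### The case $p=1$

Here $K_m=d$, and summing over scales would lose a logarithm. We use systematic sampling instead (Madow, 1949).

Let $\nu_x=\sum_At_A(x)\sum_{a\in A}\delta_a$, with distribution function $F_x$, and let $u$ be uniform on $[0,1)$. The integer-valued measure with distribution function $\lfloor F_x+u\rfloor$ gives each interval $I$ a mass $\lfloor\nu_x(I)\rfloor$ or $\lceil\nu_x(I)\rceil$, with mean $\nu_x(I)$. Its support $\Gamma$ therefore satisfies
$$\mathbb P(\Gamma\cap I=\emptyset)=(1-\nu_x(I))_+\le\sum_At_A(x)\mathbf 1\{A\cap I=\emptyset\}.$$
Take $I=[y-\sqrt s,y+\sqrt s]$ and integrate with respect to $\mathrm ds\,P_x(\mathrm dy)$. By (10), some realization $\Gamma$ satisfies
$$\mathcal E(\Gamma;x')<\bar{\mathcal E}_m(x')+\lambda,\qquad|\Gamma\cap I|\le\nu_{x'}(I)+2\ \text{ for all intervals }I,\tag{17}$$
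at $x'=x$, with $1$ in place of $2$. By continuity, (17) holds for all $x'$ near $x$.

The barycentric coordinates of a fine triangulation of $\mathcal X$ now give finitely many sets $\Gamma_i$ and continuous probability weights $w_i(x)$, at most $d+1$ of which are nonzero at any point, such that $\Gamma_i$ satisfies (17) wherever $w_i>0$. Cut $[0,1)$ into consecutive half-open intervals $I_i(x)$ of lengths $w_i(x)$.

For an interval $I$, let $\Gamma[I]$ be the set of points of $\Gamma$ whose open Voronoi cell meets the interior of $I$. It has at most $|\Gamma\cap I|+2$ elements. If $I$ has positive length, it contains a nearest point of $\Gamma$ for every $y\in I$. The map $S(x)=\bigcup_i\Gamma_i[I_i(x)]$ is l.s.c., and (17) gives $|S(x)|\le m+4(d+1)$.

Fix $x$ and an index $l$ with $w_l(x)>0$. Write $D_i(\Gamma)=\int_{I_i(x)}\operatorname{dist}(y,\Gamma)^2P_x(\mathrm dy)$. For $w_i(x)>0$, form the patchwork that uses $\Gamma_l$ on $I_i(x)$ and $\Gamma_i$ on the two complementary intervals. By (17), it has at most $m+12$ points, so
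$$\bar{\mathcal E}_{m+12}(x)\le\mathcal E(\Gamma_i;x)-D_i(\Gamma_i)+D_i(\Gamma_l).$$
With (9) and (17), this gives $D_i(\Gamma_i)\le D_i(\Gamma_l)+C\lambda$. Summing over the at most $d+1$ such indices,
$$\mathcal E(S(x);x)\le\mathcal E(\Gamma_l;x)+C(d+1)\lambda<\bar{\mathcal E}_m(x)+Cd\lambda.$$
This completes the proof of Proposition 1. $\square$

### 6.4 Proof of Theorem 2

We keep the normalization of section 6.3. We first show that for every $N\ge1$ there is a polynomial $N$-point quantizer with
$$\mathcal E(\mathbf c(x);x)\le\bar{\mathcal E}_N(x)+C_4\Delta_N\qquad\text{for all }x.\tag{18}$$
If $N\ge C_0d$ with $C_0$ large, then $m=N-\lceil C_2K_N\rceil\ge N/2>d$. In this case (18) follows from Proposition 1, inequality (9) and Lemma 4. If $N<C_0d$, then $\Delta_N\ge N^{-2/p}/C$, and a fixed grid projected onto the ball satisfies (18). Taking $N=M$ proves (i).

For (ii), the density bound shows that any $M$ balls of radius a small multiple of $M^{-1/p}$ carry mass at most $1/2$. So $\mathcal E_M^\star(x)\ge2\delta M^{-2/p}$ for some $\delta=\delta(p,\beta)>0$. Choose an integer $L=L(p,\beta)\ge2$ such that a fixed set $\Gamma$ of at most $LM$ points of the ball has distortion at most $\delta M^{-2/p}$ at every $x$.

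Let $N=M+\lceil C_4LK_M/\delta\rceil$. If $N\ge LM$, the constant quantizer $\Gamma$ suffices. Otherwise, mix $\Gamma$, with probability $(N-M)/(LM)$, and an optimal $M$-point set. This mixture has mean size at most $N$, so
$$\bar{\mathcal E}_N(x)\le\mathcal E^\star_M(x)-\frac{N-M}{LM}\,\delta M^{-2/p}\le\mathcal E_M^\star(x)-C_4\Delta_M.$$
Since $\Delta_N\le\Delta_M$ and $K_M\ge1$, (18) proves (ii). $\square$

### 6.5 Proof of Theorem 3

Let $\epsilon_n$ be the supremum of $|\mathcal E_n(S;x)-\mathcal E(S;x)|$ over $x\in\mathcal X$ and nonempty $S\subset\mathcal B(R)$ with $|S|\le N$. Criterion (1) differs from $\mathcal L_M$ by at most $2\epsilon_n$, so
$$\mathcal L_M(\hat{\mathbf c}_n)\le\inf_{\mathbf c}\mathcal L_M(\mathbf c)+4\epsilon_n+1/n.$$
Following Loubes and Pelletier (2016), we compare $\mathcal E_n(S;x)$ with the average $\tilde{\mathcal E}_n(S;x)$ of $\mathcal E(S;X_i)$ over the neighbors of $x$.

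Given $X_1,\dots,X_n$, the set of neighbors is constant on each face of the arrangement of their bisecting hyperplanes, so it takes $O(n^{2d})$ values. Hoeffding's inequality, with a union bound over these sets and over a $1/n$-net of $\mathcal B(R)^N$, gives $\mathbb E\sup|\mathcal E_n-\tilde{\mathcal E}_n|=O(\sqrt{\log n/k})$.

On a slightly larger cube than $\mathcal X$, the density $f_X$ is Lipschitz and bounded below. Hence $\mathcal E(S;\cdot)$ is Lipschitz there, uniformly in $S$. For large $n$, cover $\mathcal X$ by $O(n)$ balls of radius $O((k/n)^{1/d})$, each of probability at least $2k/n$. By Chernoff's bound, all of them contain at least $k$ sample points, except on an event of probability $O(ne^{-k/4})$. Therefore $\mathbb E\sup|\tilde{\mathcal E}_n-\mathcal E|=O((k/n)^{1/d})$. The stated choice of $k$ balances the two terms. $\square$

## A Technical lemmas

The first lemma is a parametric form of the Shapley–Folkman principle (Starr, 1969). The second half of its proof is the finite-dimensional version of the selection argument of Uspenskij (1998); see also Gutev (2019).

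**Lemma 3.** *For $x\in\mathcal X$, let $\Pi_x\subset\mathbb R^q$ be a convex polytope, and let $\Pi'_x$ be a union of its faces that includes all faces of dimension at most $d+2$. Let $O_x$ be defined by at most two strict affine inequalities with coefficients continuous in $x$. Suppose that, for every $x$, $\Pi_x\cap O_x\ne\emptyset$ and $\Pi'_{x'}\supset\Pi'_x$ for all $x'$ near $x$. Then there is a continuous map $t$ with $t(x)\in G_x:=\Pi'_x\cap O_x$ for all $x$.*

*Proof.* Let $F\subset O_x$ be defined by the corresponding non-strict inequalities, slightly tightened. It can be chosen to meet $\Pi_x$ and to contain any prescribed compact subset of $G_x$. The set $\Pi'_x\cap F$ is a union of faces of the polytope $\Pi_x\cap F$.

A point in the relative interior of a face of $\Pi_x$ of dimension at least $d+3$ is the center of a $(d+1)$-dimensional ball in that face on which the affine constraints are constant. Such a point cannot lie in the $d$-skeleton of $\Pi_x\cap F$. So $\Pi'_x\cap F$ contains this skeleton, and it is $(d-1)$-connected by cellular approximation. It follows that $G_x$ is nonempty, and that every continuous map into $G_x$ from a finite complex of dimension less than $d$ extends to the cone over that complex. Note also that a compact subset of $G_x$ lies in $G_{x'}$ for all $x'$ near $x$.

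We construct finite families $\mathcal V_0,\dots,\mathcal V_d$ of compact subsets of $\mathcal X$ such that the relative interiors in each family cover $\mathcal X$. Let $\mathcal N_i$ be the complex whose simplices are the collections of sets with a common point, at most one taken from each of $\mathcal V_0,\dots,\mathcal V_i$. Let $\mathcal N_i(x)$ be the subcomplex spanned by the sets containing $x$. At the same time, we construct a continuous map $g$ on $\mathcal N_i$ with $g(\mathcal N_i(x))\subset G_x$ for all $x$. We start from $\mathcal N_{-1}=\emptyset$.

At step $i\le d$, for each $x$, extend $g$ from $\mathcal N_{i-1}(x)$ to its cone, with values in $G_x$. Choose a compact neighborhood $V_x$ such that, for $x'\in V_x$, the image of the cone lies in $G_{x'}$ and $\mathcal N_{i-1}(x')\subset\mathcal N_{i-1}(x)$. Let $\mathcal V_i$ consist of finitely many $V_x$ whose interiors cover $\mathcal X$. Every simplex of $\mathcal N_i$ with vertex $V_x$ lies in the cone over $\mathcal N_{i-1}(x)$ with apex $V_x$. So the chosen extensions define $g$ on $\mathcal N_i$.

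Finally, take the barycentric subdivision of a sufficiently fine triangulation of $\mathcal X$. Send the barycenter of each $i$-dimensional simplex to a member of $\mathcal V_i$ containing its closed star. This defines a simplicial map $\varphi$ with $\varphi(x)\in\mathcal N_d(x)$, and we set $t=g\circ\varphi$. $\square$

The second lemma turns an l.s.c. set of points into labelled curves.

**Lemma 4.** *Let $S(x)\subset\{z_1,\dots,z_q\}$ be l.s.c., with $1\le|S(x)|\le N$. Suppose that $\mathcal E(S(x);x)<\Psi(x)$ for all $x$, where $\Psi$ is continuous. Then some polynomial $N$-point quantizer satisfies $\mathcal E(\mathbf c(x);x)<\Psi(x)$ for all $x$.*

*Proof.* Cover $\mathcal X$ by finitely many compact neighborhoods $V_l$ of points $x_l$, on which $S(x)\supset S(x_l)$ and $\mathcal E(S(x_l);x)<\Psi(x)$. Choose continuous functions $w_i:\mathcal X\to[0,1]$ that vanish where $z_i\notin S(x)$ and equal $1$ on each $V_l$ with $z_i\in S(x_l)$. Then $\sum_iw_i\le N$, and the set $\{z_i:w_i(x)=1\}$ has distortion less than $\Psi(x)$.

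Put $s_i=i/q+\sum_{l\le i}w_l$ and $\psi(t)=\max(0,\min(1,t))$. For $1\le j\le N$, define the continuous map
$$c_j(x)=z_1+\sum_{i=1}^{q-1}(z_{i+1}-z_i)\,\psi\big(1+q(j-s_i(x))\big).$$
It equals $z_i$ whenever $s_{i-1}(x)\le j\le s_{i-1}(x)+w_i(x)$. If $w_i(x)=1$, then $s_{i-1}(x)<N$, and $j=\lfloor s_{i-1}(x)\rfloor+1$ is such an index. Hence $\{c_1(x),\dots,c_N(x)\}$ has distortion less than $\Psi(x)$.

Projecting the $c_j$ onto the supporting ball does not increase the distortion. The Bernstein polynomials of the projected maps take values in that ball and converge uniformly. For a large enough degree, they preserve the strict inequality. $\square$
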